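# A Tight Size Bound for Nested Loop Formulas of Sparse, Bounded-Width Programs with Monotone Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The loop-completion theorem of Liu and Truszczyński describes the stable models of a finite program with monotone constraints by its completion and up to $2^n$ loop formulas, where $n$ is the number of atoms on positive cycles. We ask how short this description becomes if the building blocks of loop formulas may be nested, still without new atoms. Fix $c>0$ and $w\ge2$, and consider programs of length at most $n\log^c n$ whose recursive rules need at most $w$ of these atoms to fire. We show that the worst-case size is $2^{\Theta(n\log\log n/\log n)}$. The lower bound is unconditional and holds already for normal programs. It concerns nested loop formulas, not arbitrary propositional formulas. Our method also gives every *lparse* program of length $s$ an equivalent propositional formula of size $2^{O(s\log\log s/\log s)}$.

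## 1. Introduction

This paper concerns the size of propositional descriptions of stable models. Lin and Zhao (2004) showed that the stable models of a normal program are the models of its completion that satisfy all loop formulas. Liu and Truszczyński (2006) extended this theorem to programs with monotone and convex constraints, and based a solver for *lparse* programs on it.

The description uses no new atoms, but it can be long. A program with $n$ *recursive* atoms, that is, atoms on cycles of the positive dependency graph, may need $2^{\Omega(n)}$ loop formulas even if its length is $O(n)$. Choosing the loops more carefully cannot change this. Lifschitz and Razborov (2006) showed that no equivalent formula has polynomial size in general, unless $\mathrm{P}\subseteq\mathrm{NC}^1/\mathrm{poly}$. These results leave a wide gap.

We keep the building blocks of loop formulas and allow arbitrary nesting of conjunctions and disjunctions. We call the resulting expressions *nested loop formulas*. Our main result, Theorem 3, determines their worst-case size for sparse programs. For fixed $c>0$ and $w\ge2$, consider the programs with at most $n$ recursive atoms, length at most $n\log^c n$, and width at most $w$. (The width bounds the number of recursive atoms that a rule needs in order to fire.) In this class the size that is sufficient, and in the worst case necessary, is

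$$2^{\Theta(n\log\log n/\log n)}.$$

The upper bound is a special case of Theorem 1, which covers all finite monotone-constraint programs. Its proof cuts a derivation into time intervals, in the manner of Paterson and Valiant (1976). In a recursive program the order of the derivation depends on the model, so the cuts have to be described. We construct a code that describes them cheaply on average.

For the lower bound, we take a graph that is hard to pebble at every scale and hide the scale to which each atom belongs. This forces the factor $\log\log n$.

Finally, we show that every *lparse* program of length $s$, of any width, is equivalent to an ordinary propositional formula of size $2^{O(s\log\log s/\log s)}$. All our results are asymptotic size bounds, and we make no claims about solver performance.

## 2. Preliminaries

We follow Liu and Truszczyński (2006). Programs are finite, $\mathit{At}$ is the finite set of atoms of the program under discussion, and interpretations are subsets of $\mathit{At}$. Logarithms are to base 2.

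**Constraints and programs.** A *constraint* is a pair $A=(X,C)$ with $C\subseteq\mathcal P(X)$. Its domain is $\mathit{Dom}(A)=X$, and $M\models A$ means $M\cap X\in C$. It is *monotone* if $C$ is closed under supersets within $X$. An atom $a$ stands for $(\{a\},\{\{a\}\})$. A *program* is a set of rules

$$r=\quad A\leftarrow A_1,\dots,A_k,\mathbf{not}(A_{k+1}),\dots,\mathbf{not}(A_l)$$

built from monotone constraints. We call $A_1,\dots,A_k$ the *positive constraints* of $r$, and write $\mathit{hset}(r)=\mathit{Dom}(A)$.

**Stable models and completion.** Let $M$ be a model of a program $P$. Let $\mathit{Can}(M)$ be the least set $X\subseteq M$ that contains $\mathit{hset}(r)\cap M$ whenever $X$ satisfies the positive constraints of $r$ and $M$ satisfies its negated literals. The model $M$ is *stable* if $M=\mathit{Can}(M)$.

The *completion* $\mathit{Comp}(P)$ says that all rules hold and that each true atom is in the headset of a rule with a true body. Every stable model satisfies it.

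**Loop formulas.** The graph $G_P$ has an arc from each atom of $\mathit{hset}(r)$ to each atom in the domain of a positive constraint of $r$. A *loop* is a nonempty set of atoms that induces a strongly connected subgraph. For $X\subseteq\mathit{At}$, let $A[X]$ be the monotone constraint that holds in $M$ exactly when $M\cap X\models A$. Put

$$\beta(r,X)=A_1[X]\wedge\dots\wedge A_k[X]\wedge\neg A_{k+1}\wedge\dots\wedge\neg A_l,$$

$$LP(L)=\Big(\bigwedge_{a\in L}\neg a\Big)\vee\bigvee\{\beta(r,\mathit{At}\setminus L):\mathit{hset}(r)\cap L\ne\emptyset\}.$$

The loop-completion theorem states that a model of $\mathit{Comp}(P)$ is stable if and only if it satisfies $LP(L)$ for every loop $L$.

**Remark.** Liu and Truszczyński print the restriction of $(X,C)$ as $(X,\{Y\in C:Y\cap L=\emptyset\})$, but their proof treats it as monotone. We use its upward closure. With the printed definition, the stable model $\{a,b\}$ of $\{b\leftarrow,\ a\leftarrow1\{a,b\}\}$ would violate $LP(\{a\})$.

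**Parameters.** An atom is *recursive* if it lies on a cycle of $G_P$, possibly of length one. We write $K$ for the set of recursive atoms and $\bar K$ for $\mathit{At}\setminus K$. A rule is *recursive* if its headset meets $K$.

The *length* of $P$ is the sum of $1+|\mathit{Dom}(A)|$ over all occurrences of constraints $A$. The *width* of $P$ is the least $w$ such that, for every recursive rule, every minimal set satisfying all its positive constraints has at most $w$ recursive atoms. For a normal program, this is the largest number of recursive atoms in the positive body of a recursive rule.

**Example.** For $i\in\mathbb Z_k$ and $j\in\{0,1\}$ take the rules

$$x_i^j\leftarrow\mathbf{not}(x_i^{1-j}),\qquad b_i^j\leftarrow a_{i-1},\qquad b_i^j\leftarrow x_i^{1-j},\qquad a_i\leftarrow b_i^j,x_i^j.$$

This program has $3k$ recursive atoms, width 1 and length $O(k)$. For $\xi\in\{0,1\}^k$, let $M_\xi$ consist of all $a_i$, all $b_i^j$, and the atoms $x_i^{\xi_i}$. It satisfies the completion and is not stable.

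Suppose $M_\xi$ violates $LP(L)$. Then $L$ contains no $x_i^{\xi_i}$, and hence no $b_i^{1-\xi_i}$. Moreover, $a_i\in L$ forces $b_i^{\xi_i}\in L$, which forces $a_{i-1}\in L$. Thus $L\cap K=\{a_i,b_i^{\xi_i}:i\in\mathbb Z_k\}$, which determines $\xi$. So $2^k$ loop formulas are needed. △

**Definition 1.** An *item* of $P$ is one of the following:

- a formula $\neg a$ with $a\in K$;
- a formula $\beta(r,X)$ with $r$ recursive and $X\subseteq\mathit{At}$;
- an atom in the domain of a positive constraint of a recursive rule.

A *nested loop formula* is built from items by conjunctions and disjunctions, possibly empty. Its *size* is the number of occurrences of items. It is *complete* for $P$ if the models of $\mathit{Comp}(P)$ that satisfy it are exactly the stable models. We write $\nu(P)$ for the least size of a complete nested loop formula.

**Protocols.** We use the following correspondence between formulas and deterministic two-party protocols.

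**Proposition 1** (Karchmer & Wigderson, 1990). *Let $\mathcal U$ and $\mathcal V$ be sets of interpretations.*

1. *Suppose that Alice, given $M\in\mathcal U$, and Bob, given $M'\in\mathcal V$, can always agree on an item true in $M$ and false in $M'$ by exchanging at most $k$ bits. Then some nested loop formula of size at most $2^k$ is true on $\mathcal U$ and false on $\mathcal V$.*
2. *If a nested loop formula of size $\ell$ is true on $\mathcal U$ and false on $\mathcal V$, then $\mathcal U\times\mathcal V$ can be partitioned into at most $\ell$ sets $U_i\times V_i$, each with an item true on $U_i$ and false on $V_i$.*

This is the usual statement for monotone formulas, with items as variables. Alice's moves correspond to disjunctions and Bob's to conjunctions.

## 3. Short Nested Loop Formulas

### 3.1 Derivations

For an interpretation $M$, let $D(M)$ be the least set $D$ of recursive atoms and recursive rules such that:

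- if $r\in D$, then $\mathit{hset}(r)\cap K\subseteq D$;
- if $r$ is recursive and $M\models\beta(r,(D\cap K)\cup\bar K)$, then $r\in D$.

The next lemma restates the loop-completion theorem in the form we need.

**Lemma 1.** *For a model $M$ of $\mathit{Comp}(P)$ the following are equivalent: (1) $M$ is stable; (2) $M\cap K\subseteq D(M)$; (3) $M\models LP(L)$ for all $L\subseteq K$.*

*Proof.* (1)⇒(2). The set $M\cap(D(M)\cup\bar K)$ has the closure property that defines $\mathit{Can}(M)$. Hence it contains $\mathit{Can}(M)=M$.

(2)⇒(3). If $L\subseteq K$ meets $M$, it meets $D(M)$. Generate $D(M)$ one element at a time. The first atom of $L$ to appear is in the headset of a rule $r$ that appeared before any atom of $L$. Therefore $M\models\beta(r,\mathit{At}\setminus L)$.

(3)⇒(1). Suppose $M\setminus\mathit{Can}(M)\neq\emptyset$. In the subgraph induced by this set, choose a strongly connected component $L$ with no outgoing arc. If $\mathit{hset}(r)$ meets $L$ and $M\models\beta(r,\mathit{At}\setminus L)$, then $\mathit{Can}(M)$ satisfies the positive constraints of $r$, and so it meets $L$. This is impossible, so $M$ violates $LP(L)$. By (3), $L$ consists of one nonrecursive atom. But then $LP(L)$ follows from $\mathit{Comp}(P)$, a contradiction. ∎

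A *derivation* in an undirected graph is a list of *steps* $(v_1,X_1),\dots,(v_q,X_q)$. The $v_i$ are distinct vertices, and the set $X_i$ of *premises* consists of neighbours of $v_i$ among $v_1,\dots,v_{i-1}$. The *weight* of the derivation is $\sum_i|X_i|$. A set $Y$ *breaks* a step $(v,X)$ if $X\subseteq Y$ and $v\notin Y$. If $v_q\notin Y$, then $Y$ breaks some step. We show that such a step can be found with little communication.

### 3.2 Finding a Broken Step

In this subsection $m$ is a sufficiently large integer. Both players know a graph $G$ with at most $m^2$ vertices and degree at most $\Delta$, where $2\le\Delta\le m^{1/5}$.

Consider a derivation of weight at most $m$. Run a depth-first search from its last vertex along premises, and list the steps visited in the order in which they are finished. The result is a derivation with the same last vertex and $q\le m+1$ steps. It satisfies

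$$\sum_{i>1}\operatorname{dist}_G(v_{i-1},v_i)\le2q,\tag{1}$$

because the search traverses each edge of its tree twice. We call such a derivation *ordered*.

Let $b=\lceil\log^2m\rceil$, and let $h$ be least with $b2^h\ge m+1$. Then $2^h=O(m/\log^2m)$ and $h=\Theta(\log m)$. Pad the derivation with blanks to $b2^h$ positions. Repeated halving gives a complete binary tree of *intervals*, in which an interval of *height* $j$ has $b2^j$ positions.

A step $(v,X)$ *mentions* $v$ and the members of $X$. For an interval $I$ of positive height, with earlier half $I_0$ and later half $I_1$, let $T(I)$ be the set of vertices mentioned in both halves.

**Lemma 2.** *For each height $j\in\{1,\dots,h\}$ there is a prefix code for sets of vertices, depending only on $G$, $\Delta$ and $m$, with the following property. For every ordered derivation of weight at most $m$, each $T(I)$ has a codeword in the code for the height of $I$, and the lengths $c(I)$ of these codewords satisfy*

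$$\sum_Ic(I)=O(m\log(\Delta\log m)).$$

*Proof.* Give each mention a forward and a backward label. For two consecutive mentions of the same vertex, take the height of the smallest interval containing both. Use it as the forward label of the first mention and the backward label of the second. All other labels are 0. If $I$ has height $j\ge1$, then $T(I)$ is the set of vertices with forward label $j$ in $I_0$. It is also the set of vertices with backward label $j$ in $I_1$.

The *record* of an interval of height 0 is its list of labelled steps. We fix a prefix code for the finitely many possible records. Write the number of steps and the first vertex in $O(\log m)$ bits. Describe each later $v_i$ by a shortest path from $v_{i-1}$, and each $X_i$ by a list of neighbours of $v_i$. Each edge or end marker takes $O(\log\Delta)$ bits, and each label takes $O(\log\log m)$ bits. By (1), the total length $\Gamma$ of the codewords for all records of an ordered derivation is $O(m\log(\Delta\log m))$.

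We define weights $p_j$ on sequences of $2^j$ records. For a record $x$ whose codeword has length $k$, put $p_0(x)=2^{-k}$. By Kraft's inequality, $\sum_xp_0(x)\le1$. For a sequence $x$ of $2^{j-1}$ records, let $\mathrm{fw}_j(x)$ and $\mathrm{bw}_j(x)$ be the sets of vertices with forward and with backward label $j$ in $x$. Put

$$q_j(T)=\sum_{x:\ \mathrm{bw}_j(x)=T}p_{j-1}(x).$$

If $\mathrm{fw}_j(x)=\mathrm{bw}_j(x')=T$ and $q_j(T)>0$, put

$$p_j(xx')=\frac{p_{j-1}(x)\,p_{j-1}(x')}{q_j(T)}.$$

Otherwise put $p_j(xx')=0$. For each $x$ we have $\sum_{x'}p_j(xx')\le p_{j-1}(x)$. By induction, every $p_j$ and every $q_j$ has total weight at most 1. Hence there is a prefix code that gives each $T$ with $q_j(T)>0$ a codeword of length at most $1+\log(1/q_j(T))$.

Now fix an ordered derivation. By induction on the height $j(I)$, the sequence of records of every interval $I$ has positive weight, and $q_{j(I)}(T(I))>0$ when $j(I)\ge1$. Unfolding the definition for the whole sequence $x$ gives

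$$1\ge p_h(x)=2^{-\Gamma}\prod_{I:\ j(I)\ge1}\frac1{q_{j(I)}(T(I))}.$$

Thus $\sum_Ic(I)\le\Gamma+2^h$. ∎

**Lemma 3.** *Suppose Alice has a derivation in $G$ of weight at most $m$, and Bob has a set $Y$ that omits its last vertex. They can find the vertex of a step broken by $Y$ by exchanging $O(m\log(\Delta\log m)/\log m)$ bits.*

*Proof.* Alice first orders her derivation. We define a procedure $\mathrm{Search}(I)$, which is called when Alice knows a vertex $v\notin Y$ whose step lies in $I$. Either it finds a broken step, which ends the protocol, or it returns an *exit*. An exit is a vertex outside $Y$ that is a premise of a step in $I$ and whose own step precedes $I$. The whole interval has no exit, so one call on it solves the problem.

If $I$ has height 0, Alice sends its steps in plain form. Bob takes the first step whose vertex is outside $Y$. Either that step is broken or one of its premises is an exit, and he reports the outcome. This takes at most $\lambda=O(b\Delta\log m)$ bits.

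If $I$ has positive height, Alice announces one of two options.

*Option 1.* If the step of $v$ lies in $I_0$, call $\mathrm{Search}(I_0)$. Otherwise call $\mathrm{Search}(I_1)$, and then call $\mathrm{Search}(I_0)$ if the exit returned has its step in $I_0$. An exit returned by the last call is an exit of $I$.

*Option 2.* Alice sends $T(I)$, using $c(I)$ bits. If $T(I)\not\subseteq Y$, Bob names some $u\in T(I)\setminus Y$. Since $I_0$ mentions $u$, either $u$ is an exit of $I$, or its step lies in $I_0$ and they call $\mathrm{Search}(I_0)$. If $T(I)\subseteq Y$, they proceed as in Option 1. In this case no exit of $I_1$ has its step in $I_0$, since it would belong to $T(I)\setminus Y$. So Option 2 makes at most one recursive call.

Each interval is entered at most once. Announcements and names of single vertices therefore cost $O(2^h\log m)=O(m/\log m)$ bits in total. Define $f(I)=\lambda$ at height 0, and otherwise

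$$f(I)=\min\{f(I_0)+f(I_1),\ c(I)+\max(f(I_0),f(I_1))\}.$$

Alice knows these numbers and chooses the cheaper option. The remaining cost of $\mathrm{Search}(I)$ is then at most $f(I)$.

Let $W(I)$ be the sum of $c(J)$ over the intervals $J\subseteq I$ of positive height. We claim that for $I$ of height $j$ and every integer $t\ge0$,

$$t\,f(I)\le W(I)+\lambda(3/2)^j2^t.\tag{2}$$

This is clear if $j=0$ or $t=0$. Otherwise name the halves $I',I''$ so that $f(I')\ge f(I'')$. Then $f(I)=f(I')+\min\{f(I''),c(I)\}$, and by induction on $j$,

$$t f(I)\le t f(I')+(t-1)f(I'')+c(I)\le W(I)+\lambda(3/2)^{j-1}(2^t+2^{t-1}).$$

This proves (2). Apply it to the whole interval with $t=\lfloor h/10\rfloor$. The last term of (2) is at most $\lambda m^{0.69}=O(m^{0.9})$, and Lemma 2 bounds $W(I)$. Dividing by $t=\Theta(\log m)$ gives the result. ∎

### 3.3 The Upper Bound

**Theorem 1.** *Let $P$ be a finite monotone-constraint program with $n$ recursive atoms, width $w$ and length $s$. Let $m\ge4$ be an integer with $m\ge\min\{(w+1)n,s\}$, and put $d=1+s/m$. Then*

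$$\nu(P)\le s^{O(w+1)}\cdot2^{O(m\log(d\log m)/\log m)}.$$

*Proof.* Put $\Delta=\lceil d\log m\rceil$. By Lemma 1, $\nu(P)\le2^ns\le2^ms$. This suffices if $m$ is bounded or $\Delta>m^{1/5}$. So assume that $m$ is large and $\Delta\le m^{1/5}$. In particular, $s\le m^2$.

Let $G$ have the recursive atoms and recursive rules as vertices. Join each rule to the recursive atoms in its headset and in the domains of its positive constraints. There are at most $s$ vertices and $s$ edges. The set $E$ of vertices of degree greater than $\Delta$ has size at most $2s/\Delta\le2m/\log m$.

We apply Proposition 1(1). Alice has a stable model $M$, and Bob has a nonstable model $M'$ of $\mathit{Comp}(P)$. Bob puts $Y=D(M')$ and names an atom $a\in(M'\cap K)\setminus Y$, which exists by Lemma 1. If $a\notin M$, they output $\neg a$. Otherwise $a\in D(M)$.

*Alice's derivation.* Alice generates $D(M)$ one element at a time. As the premise of an atom she takes one earlier rule that produces it. For a rule $r$ she chooses a minimal set $B_r\subseteq M$ that satisfies its positive constraints and whose recursive atoms were generated earlier. The premise set of $r$ is $X_r=B_r\cap K$. Thus $|X_r|\le w$ and $M\models\beta(r,X_r\cup\bar K)$.

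She keeps only $a$ and the vertices reachable from it along premises. At most $n$ atoms and $n$ rules remain, and each edge of $G$ is used at most once. So she has a derivation of weight at most $\min\{(w+1)n,s\}\le m$.

*The local test.* Given a vertex $v\notin Y$ of this derivation, the players can find either an item true in $M$ and false in $M'$, or a premise of $v$ outside $Y$.

- If $v$ is an atom, Alice names its premise. That rule is outside $Y$ by the definition of $D(M')$.
- If $v$ is a rule $r$, Alice sends $X_r$. If $X_r\not\subseteq Y$, Bob names a premise outside $Y$. Otherwise $\beta(r,X_r\cup\bar K)$ is false in $M'$, because $r\notin Y$, and they output this item.

The test costs $O((w+1)\log s)$ bits.

*The protocol.* Bob sends $E\setminus Y$, using $|E|$ bits. Alice names the first vertex $v^*$ of her derivation that lies in $(E\setminus Y)\cup\{a\}$. All vertices of $E$ that precede $v^*$ belong to $Y$. They apply the local test to $v^*$. Unless it yields an item, it yields an earlier vertex $u\notin Y$, and so $u\notin E$.

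Alice truncates her derivation after $u$ and deletes the vertices of $E$ from the list and from all premise sets. The result is a derivation in $G-E$, a graph of degree at most $\Delta$. By Lemma 3, the players find a broken step of it. The deleted premises belong to $Y$, so the corresponding original step is broken too. The local test at its vertex must therefore yield an item.

In total they exchange $O\big((w+1)\log s+m\log(d\log m)/\log m\big)$ bits. ∎

## 4. A Matching Lower Bound

### 4.1 A Graph That Is Hard to Pebble

Let $N=2^h$, where $h$ is now a free parameter. The *blocks* are the intervals obtained from $\{1,\dots,N\}$ by repeated halving. A block of size $2^j$ has *height* $j$, and blocks of height 0 are *leaves*. Each block $I$ has two *layers*, $\mathrm{In}_I$ and $\mathrm{Out}_I$, of $2|I|$ vertices each.

To *join* a layer $X$ to a layer $X'$ with $|X'|\le2|X|$, we add at most 32 arcs from each vertex of $X$ to $X'$. We require that every set containing at least a quarter of $X$ sends an arc to every set containing at least a quarter of $X'$. Such arcs exist: if each vertex chooses 32 targets independently at random, the requirement fails with probability at most $2^{3|X|}(3/4)^{8|X|}<1$.

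For each leaf $I$, add all four arcs from $\mathrm{In}_I$ to $\mathrm{Out}_I$. For each block $I$ with first half $I_0$ and second half $I_1$, make the joins

$$\mathrm{In}_I\to\mathrm{In}_{I_0},\quad \mathrm{In}_I\to\mathrm{In}_{I_1},\quad \mathrm{Out}_{I_0}\to\mathrm{In}_{I_1},\quad \mathrm{Out}_{I_0}\to\mathrm{Out}_I,\quad \mathrm{Out}_{I_1}\to\mathrm{Out}_I.$$

The graph is acyclic. Indeed, all arcs go forward if we recursively list $\mathrm{In}_I$, the layers within $I_0$, the layers within $I_1$, and then $\mathrm{Out}_I$.

Each vertex has at most 64 outgoing arcs. If it has more than two, route them through a binary tree rooted at that vertex. The vertex together with the new nodes of its tree is its *cell*. Call the resulting graph $H$ and its node set $V$. Let $\mathrm{pre}(v)$ be the set of out-neighbours, or *premises*, of $v$, so that $|\mathrm{pre}(v)|\le2$. Let $Z_I$ be the union of the cells of the two layers of $I$. Then $|Z_I|\le256|I|$ and $|V|\le256N(h+1)$.

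Given $S\subseteq V$, a block $I$ is *dirty* if $|S\cap Z_I|>|I|/2$. A leaf is *good* if no block containing it is dirty. We call $S$ *admissible* if it has a good leaf. Subsets of admissible sets are admissible.

Fix one vertex in the In-layer of each leaf. For admissible $S$, let $g(S)$ be the fixed vertex of its first good leaf. The cell of $g(S)$ is $\{g(S)\}$, and neither $g(S)$ nor its two premises belong to $S$.

**Lemma 4.** *Let $S'=S\cup\{x\}$ be admissible, with $x\ne g(S)$. Then $H$ has a path from $g(S)$ to $g(S')$ that avoids $S'$.*

*Proof.* Let $J$ and $J'$ be the first good leaves of $S$ and $S'$. If $J=J'$, take the trivial path. Otherwise $J$ precedes $J'$.

Call a layer vertex *free* if its cell avoids $S'$. Every block $I$ containing $J$ or $J'$ satisfies $|S'\cap Z_I|\le\lfloor|I|/2\rfloor+1\le|I|$. So at least half of each of its layers is free.

Call a layer *reached* if at least a quarter of its vertices can be reached from $g(S)$ along paths of free vertices. The vertex $g(S)$ is free, and so $\mathrm{Out}_J$ is reached. Suppose a reached layer is joined to a layer $X'$ of which at least half is free. Fewer than a quarter of the vertices of $X'$ receive no arc from the reachable vertices. Hence $X'$ is reached.

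Let $I$ be the smallest block containing $J$ and $J'$. Apply this observation along the Out-layers from $J$ up to $I_0$, then to $\mathrm{In}_{I_1}$, and then along the In-layers down to $J'$. The last layer has two vertices, so both receive an arc from a reachable vertex. Both are free, and one of them is $g(S')$. ∎

A *move* adds or removes a node whose premises all belong to the current set. A *run* is a sequence of admissible sets in which consecutive sets are equal or differ by a move. The reverse of a run is a run. A node $v$ is *attainable from $S$* if some run starts at $S$, consists of supersets of $S$, and ends in a superset of $\mathrm{pre}(v)$.

**Lemma 5.** *The node $g_0=g(\emptyset)$ is not attainable from $\emptyset$.*

*Proof.* We begin with two facts.

(a) *If $v$ is attainable from $S$ and a path from $v$ to $u$ avoids $S$, then $u$ is attainable from $S$.* The second node of the path is outside $S$ but belongs to the last set of the run. When it was added, its premises were present, so it is attainable. Repeat this along the path.

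(b) *If a run $Q_0,\dots,Q_k$ has intersection $Q$, then some run of supersets of $Q$ leads from $Q$ to $Q_k$.* We use induction on the size of $U=\bigcup_iQ_i\setminus Q$. The case $U=\emptyset$ is trivial. Otherwise, by acyclicity, choose $u\in U$ that is not a premise of any member of $U$. Only members of $U$ are ever moved, so the sets $Q_i\setminus\{u\}$ form a run, again with intersection $Q$. By induction and reversibility, $Q$ is connected to each of these sets by a run of supersets of $Q$. Some $Q_i$ omits $u$, and from it we follow the original run to $Q_k$.

Suppose the lemma fails. Choose a maximal admissible $S$ such that $g(S)$ is attainable from $S$, and take a shortest witnessing run $S=Q_0,\dots,Q_k$. It never adds $g(S)$, and $Q_k\neq S$. As $t$ increases, the sets $\bigcap_{i\ge t}Q_i$ grow from $S$ to $Q_k$, by at most one node at a time. So some suffix of the run has intersection $S'=S\cup\{x\}$, with $x\notin S$ and $x\ne g(S)$.

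The set $S'$ is admissible. By (b), $g(S)$ is attainable from $S'$. By Lemma 4 and (a), so is $g(S')$. This contradicts the maximality of $S$. ∎

We now express this lemma algebraically. For $z\in\{0,1\}^V$ and $S\subseteq V$, write

$$z^S=\prod_{v\in S}z_v,\qquad \chi_S=\prod_{v\in S}(2z_v-1).$$

Each of these two families is a basis of the real functions on $\{0,1\}^V$.

We associate $|V|+1$ *tests* with $H$. A test $\tau$ has a *scope* $W_\tau$ of at most three nodes and a function $\theta_\tau$. The test of a node $v$ has $W_\tau=\mathrm{pre}(v)\cup\{v\}$ and $\theta_\tau=z^{\mathrm{pre}(v)}(1-z_v)$. The goal test has $W_\tau=\{g_0\}$ and $\theta_\tau=z_{g_0}$.

**Lemma 6.** *There is a linear functional $\Lambda$ on the real functions on $\{0,1\}^V$ such that:*

1. *$\Lambda(1)=1$, and $|\Lambda(\chi_S)|\le3^{|S|}$ for all $S$;*
2. *$\Lambda(\theta_\tau\chi_J)=0$ whenever $J\cap W_\tau=\emptyset$ and $J\cup W_\tau$ is admissible.*

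*Proof.* Put $\Lambda(z^S)=1$ if a run leads from $\emptyset$ to $S$, and $\Lambda(z^S)=0$ otherwise. Expanding $\chi_S$ into monomials gives (1).

For (2), it suffices to consider $\theta_\tau z^{J'}$ with $J'\subseteq J$. For the test of a node $v$, this function is $z^{J'\cup\mathrm{pre}(v)}-z^{J'\cup W_\tau}$. The two sets are admissible and differ by a move, so their values under $\Lambda$ agree. For the goal test, Lemma 5 shows that no run from $\emptyset$ ever contains $g_0$. ∎

### 4.2 Hiding the Graph in a Program

Fix an integer $R$ with $1\le R\le h+1$. For each block $I$, label the nodes of $Z_I$ injectively by elements of $I\times\{1,\dots,256\}$. For $v\in Z_I$, let $j(v)$ be the height of $I$. Two nodes belong to the same *bundle* if they have the same label and the same value of $\lfloor j(v)/R\rfloor$. There are $O(N(h+1)/R)$ bundles. Within a bundle, the heights are distinct modulo $R$.

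**Lemma 7.** *There is a family $\mathcal X$ of at most $2^{258N}$ subsets of $V$ such that every inadmissible set contains a member of $\mathcal X$, and every member has more than $N/2$ nodes, all in different bundles.*

*Proof.* For each partition of $\{1,\dots,N\}$ into blocks, take all subsets of size greater than $N/2$ of the union of the corresponding sets $Z_I$. There are at most $2^{2N}$ partitions. Each union has at most $256N$ nodes, and their labels are distinct. If $S$ is inadmissible, its maximal dirty blocks form a partition, and $S$ has more than $N/2$ nodes in the corresponding union. ∎

A *slot* is a triple $(\gamma,p,i)$, where $\gamma$ is a bundle, $p\in\mathbb Z_R$ is a *position*, and $i\in\{1,\dots,18\}$. For each slot $\sigma$ we introduce two *slot atoms*, $(\sigma,+1)$ and $(\sigma,-1)$. We add one more atom, $\mathit{goal}$.

A *placement* $\varphi$ chooses a shift $t_\gamma\in\mathbb Z_R$ for each bundle, and an index $i_v\in\{1,\dots,18\}$ and a sign $\epsilon_v\in\{\pm1\}$ for each node. For $v$ in bundle $\gamma$, put

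$$\sigma(v)=(\gamma,\ j(v)+t_\gamma,\ i_v),\qquad\varphi(v)=(\sigma(v),\epsilon_v).$$

The map $\sigma$ is injective. Let $E_\varphi$ consist of the Horn clauses $\varphi(v)\leftarrow\varphi(\mathrm{pre}(v))$ for $v\in V$, together with $\mathit{goal}\leftarrow\varphi(g_0)$. Let $\mathcal E$ be the union of all $E_\varphi$. Each node has $36R$ possible images, so $|\mathcal E|\le(|V|+1)(36R)^3$.

The normal program $P_{h,R}$ has the following rules:

- for each clause $e=(a\leftarrow B)$ of $\mathcal E$, the rules $a\leftarrow B,x_e$ and $x_e\leftarrow\mathbf{not}(x'_e)$ and $x'_e\leftarrow\mathbf{not}(x_e)$;
- the rule $a\leftarrow\mathit{goal}$, for every slot atom $a$ and for $a=\mathit{goal}$.

Only slot atoms and $\mathit{goal}$ can be recursive. So the program has $O(N(h+1))$ recursive atoms, width at most 2, and length $O(N(h+1)R^3)$.

### 4.3 The Lower Bound

**Theorem 2.** *For $1\le R\le h+1$ and $N=2^h$, we have $\nu(P_{h,R})\ge R^{N/4}\,2^{-O(N)}$.*

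*Proof.* For $E\subseteq\mathcal E$, let $M_E$ contain $\mathit{goal}$, all slot atoms, the atoms $x_e$ with $e\in E$, and the atoms $x'_e$ with $e\notin E$. It satisfies the completion. It is stable exactly when $\mathit{goal}$ follows from the Horn clauses $E$. On the interpretations $M_E$, every item is constant or agrees with some $x_e$.

Since $H$ is acyclic, each $M_{E_\varphi}$ is stable. Now let $y$ assign a sign $y_\sigma$ to each slot. Let $Y_y$ be the set of atoms $(\sigma,y_\sigma)$, and let $E_y$ be the set of clauses of $\mathcal E$ that $Y_y$ satisfies. Since $\mathit{goal}\notin Y_y$, the model $M_{E_y}$ is not stable.

By Proposition 1(2), the pairs $(\varphi,y)$ can be partitioned into $\ell\le\nu(P_{h,R})$ nonempty sets $U_k\times V_k$ with the following property. For each $k$, some clause $e_k$ belongs to $E_\varphi$ for all $\varphi\in U_k$ and is violated by $Y_y$ for all $y\in V_k$.

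*Transfer to the graph.* Let $f_k$ be the indicator function of $V_k$. Write

$$f_k(y)=\sum_\Sigma\hat f_k(\Sigma)\prod_{\sigma\in\Sigma}y_\sigma,$$

where $\Sigma$ ranges over sets of slots. By Parseval's identity, $\sum_\Sigma\hat f_k(\Sigma)^2\le1$.

Given $\varphi$, substitute $y_{\sigma(v)}=\epsilon_v(2z_v-1)$ for each $v\in V$, and average over the remaining coordinates of $y$. Under this substitution, $z_v=1$ means $\varphi(v)\in Y_y$. We obtain

$$f_{k,\varphi}(z)=\sum_{S\subseteq V}\hat f_k(\sigma(S))\,\epsilon^S\chi_S,\qquad\text{where }\epsilon^S=\prod_{v\in S}\epsilon_v.\tag{3}$$

The sets $V_k$ with $\varphi\in U_k$ partition the set of all $y$. Hence

$$\sum_{k:\ \varphi\in U_k}\Lambda(f_{k,\varphi})=\Lambda(1)=1.\tag{4}$$

Let $\varphi\in U_k$. The clause $e_k\in E_\varphi$ corresponds to a test $\tau$, and $f_{k,\varphi}$ vanishes wherever $\theta_\tau=0$. So $f_{k,\varphi}$ is a linear combination of the functions $\theta_\tau\chi_J$ with $J\cap W_\tau=\emptyset$. The multiple of $\theta_\tau\chi_J$ in this combination is the sum of the terms of (3) with $S\setminus W_\tau=J$. By Lemma 6(2), $\Lambda$ annihilates it when $J\cup W_\tau$ is admissible. Therefore $\Lambda(f_{k,\varphi})=\delta_{k,\tau}(\varphi)$, where

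$$\delta_{k,\tau}(\varphi)=\sum_{S:\ S\cup W_\tau\text{ inadmissible}}\hat f_k(\sigma(S))\,\epsilon^S\Lambda(\chi_S).$$

This expression is defined for all $k$, $\tau$ and $\varphi$. By (4), every placement satisfies

$$1\le\sum_{k,\tau}|\delta_{k,\tau}(\varphi)|.\tag{5}$$

*Averaging over placements.* Fix $k$ and $\tau$. Choose all shifts, indices and signs independently and uniformly. For fixed shifts and indices, the products $\epsilon^S$ are orthonormal. With Lemma 6(1), this gives

$$\mathbb E\,\delta_{k,\tau}^2\le\sum_\Sigma\hat f_k(\Sigma)^2\,9^{|\Sigma|}\,\pi(\Sigma),$$

where $\pi(\Sigma)$ is the probability that $\Sigma=\sigma(S)$ for some $S$ with $S\cup W_\tau$ inadmissible.

Once the shifts are chosen, the bundles and positions of the slots in $\Sigma$ determine at most one candidate $S$ of size $|\Sigma|$. Its indices agree with those of $\Sigma$ with probability $18^{-|\Sigma|}$. If $S\cup W_\tau$ is inadmissible, then $X\setminus W_\tau\subseteq S$ for some $X\in\mathcal X$, by Lemma 7.

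Fix $X\in\mathcal X$, and let $n_\gamma$ be the number of slots of $\Sigma$ in bundle $\gamma$. A node of $\gamma$ receives a position used by those slots with probability at most $n_\gamma/R\le2^{n_\gamma}/R$. The nodes of $X\setminus W_\tau$ lie in different bundles, so for them these events are independent. All of them occur with probability at most $2^{|\Sigma|}R^{3-N/2}$. Summing over $X$ gives

$$\pi(\Sigma)\le2^{258N}\,9^{-|\Sigma|}\,R^{3-N/2}.$$

It follows that $\mathbb E\,\delta_{k,\tau}^2\le2^{258N}R^{3-N/2}$. Taking expectations in (5) and applying the Cauchy–Schwarz inequality, we get

$$1\le\ell\,(|V|+1)\,2^{129N}R^{3/2-N/4}.$$

Since $(|V|+1)R^{3/2}=2^{O(N)}$, the theorem follows. ∎

The two bounds together give our main result.

**Theorem 3.** *Fix $w\ge2$ and $c>0$. Among finite monotone-constraint programs with at most $n$ recursive atoms, width at most $w$ and length at most $n\log^cn$, the maximum of $\nu(P)$ is*

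$$2^{\Theta(n\log\log n/\log n)}.$$

*The lower bound is attained by normal programs of width at most 2.*

*Proof.* For the upper bound, apply Theorem 1 with $m=(w+1)n$. Then $\log(d\log m)=O(\log\log n)$, and $s^{O(w+1)}$ is polynomial in $n$.

For the lower bound, let $C$ be a constant such that $P_{h,R}$ always has at most $C2^h(h+1)$ recursive atoms. Take the largest $h$ for which this quantity is at most $n$. Then $N=\Theta(n/\log n)$. Put $R=\lfloor h^{\min(c,1)/4}\rfloor$. The length of $P_{h,R}$ is $O(nR^3)$, which is at most $n\log^cn$ for large $n$. By Theorem 2,

$$\log\nu(P_{h,R})\ge\tfrac N4\log R-O(N)=\Omega(n\log\log n/\log n).\qquad∎$$

For the same class, the worst-case number of ordinary loop formulas needed is $2^{\Theta(n)}$, by Lemma 1 and the example in Section 2.

## 5. Convex Constraints and *Lparse* Programs

Liu and Truszczyński (2006) define the stable models of a convex-constraint program $P$ as those of a monotone-constraint program $mc(P)$. This program has the same atoms, its length is linear in that of $P$, and its completion is equivalent to that of $P$. Theorem 1 therefore applies to convex-constraint programs, with items and parameters taken from $mc(P)$.

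For weight constraints we can remove the dependence on width. As in that paper, an *lparse program* consists of rules whose heads and body elements are weight atoms $l[a_1=w_1,\dots,a_k=w_k]u$ over atoms, with nonnegative integer weights. Normal programs are a special case. The length does not depend on the magnitude of the weights.

We use a theorem of Beimel and Weinreb (2006): every threshold function of $k$ variables with nonnegative weights has a monotone circuit of polynomial size, unbounded fan-in and depth $O(\log k)$. It therefore has a monotone formula of fan-in two and depth $O(\log^2k)$.

**Theorem 4.** *For every lparse program of length $s$, there is a propositional formula of size $2^{O(s\log\log s/\log s)}$, over the atoms of the program, whose models are exactly its stable models.*

*Proof.* Replace each body element $l[\dots]u$ by $l[\dots]$ and $\mathbf{not}((u+1)[\dots])$. Move the upper bound of each head into a separate rule with an inconsistent head. This encoding preserves stable models (Marek & Truszczyński, 2004). It gives a monotone-constraint program $P$ of length $O(s)$ whose constraints are threshold functions.

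Run the protocol of Theorem 1 with $m$ equal to the length of $P$, changing only the local test at a rule $r\notin Y$. If $M'$ falsifies the body of $r$, the players output $\beta(r,\mathit{At})$. Otherwise Bob names a positive constraint of $r$ that is false in $Y'=M'\cap(Y\cup\bar K)$. This constraint is true in Alice's set $B_r$.

The players descend its monotone formula, keeping a subformula that is true in $B_r$ and false in $Y'$. After $O(\log^2s)$ bits they reach an atom $u\in B_r\setminus Y'$. If $u\notin M'$, they output the item $u$. Otherwise $u\in K\setminus Y$, and $u$ is a premise of $r$, as the test requires.

Hence $\nu(P)\le2^{O(s\log\log s/\log s)}$. Each item, and $\mathit{Comp}(P)$ itself, is a Boolean combination of polynomially many threshold functions. Replacing these by their formulas multiplies the size by $2^{O(\log^2s)}$. ∎

## 6. Related Work

Loop formulas have been extended to arbitrary constraint atoms (You & Liu, 2008) and reformulated for weight constraints and aggregates (Liu & You, 2010). Elementary loops (Gebser & Schaub, 2005; Gebser, Lee, & Lierler, 2011) and proper loops (Ji et al., 2014) reduce the number of loops that must be considered. We know of no published worst-case bound of the form $2^{o(n)}$ for these translations, even for programs of linear length. Level rankings give polynomial translations, but they use new variables (Janhunen, 2023).

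The lower bound of Lifschitz and Razborov (2006) applies to all equivalent formulas, but it is conditional and only superpolynomial. Ours is unconditional and tight in the exponent, for a restricted class of formulas. Extending it to all formulas would show that $\mathrm P\not\subseteq\mathrm{NC}^1/\mathrm{poly}$.

The two options in Lemma 3 come from Paterson and Valiant (1976), who showed that acyclic circuits of size $s$ have equivalent circuits of depth $O(s/\log s)$. Related arguments are due to Hopcroft, Paul, and Valiant (1977) and to Dymond and Tompa (1985). These results do not yield Theorem 1 directly, since unrolling a recursive program can square its size. Charging consecutive accesses to nodes of a time tree also appears in the work of Pătraşcu and Demaine (2006). Lemma 2 turns this accounting into a code, using the familiar principle that information shared by two halves need be paid for only once.

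The graph $H$ is a variant of the graphs of Paul, Tarjan, and Celoni (1977), and our moves are those of reversible pebbling (Bennett, 1989). Lemma 5 adapts Chan's (2013) connection between that game and decision trees, with admissibility in place of a bound on the number of pebbles. The functional of Lemma 6 follows the connection between reversible pebbling and Nullstellensatz degree shown by de Rezende et al. (2020). Fourier analysis over many placements of one graph goes back to Potechin (2017) and Chan and Potechin (2014). Our random indices and signs are those of Sherstov's (2011) pattern matrices.

Exponential lower bounds on monotone formulas for Horn derivability begin with Raz and McKenzie (1999). The closest published bound we know is that of de Rezende et al. (2020), who obtain $2^{\Omega(k/\log k)}$ for a pebbling-based function of $k\operatorname{polylog}k$ variables. Such constructions give each node of the graph a private gadget. In ours, nodes of different heights share atoms. This gains a factor $\log R$ in the exponent without increasing the number of recursive atoms by more than a constant factor.

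## 7. Conclusions

Nesting shortens the loop completion. For programs of width at most a fixed $w\ge2$ and length at most $n\log^cn$, it lowers the worst-case size from $2^{\Theta(n)}$ to $2^{\Theta(n\log\log n/\log n)}$, and no nested loop formula does better.

Two cases remain open. We do not know whether the factor $\log\log n$ is needed for programs of strictly linear length, and so whether Theorem 4 is optimal. For programs of bounded width and arbitrary polynomial length, our lower bound still holds, but Theorem 1 no longer matches it.
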